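# Branching Costates and the Price of Disturbances under State Constraints

Claude

*Autonomous unpublished manuscript*

A costate is usually read as the price of a small displacement of the state. Under state constraints this reading can be wrong for disturbances that are not known in advance, even when the costate is unique. For a smooth Mayer problem with a normal optimal process, we show that the first-order worst-case cost of disturbances of size $\varepsilon$ is a supremum over costates that branch like martingales. This holds for arbitrary feedback in convex problems. In nonlinear problems it holds for feedback corrections of size $o(\sqrt\varepsilon)$, a restriction that cannot be dropped in general. For well-posed nonlinear Bolza problems with a unique multiplier and quadratic growth, the classical price is correct for all disturbances if and only if the costate is almost everywhere an extreme point of the subdifferential of the value function. For nondegenerate isolated contacts reached with saturated control, we find the price in closed form.

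## 1. Introduction

Let $T>0$, $x_0\in\mathbf R^n$, a compact set $U\subset\mathbf R^m$ and functions

$$\psi:\mathbf R^n\to\mathbf R,\qquad f:[0,T]\times\mathbf R^n\times\mathbf R^m\to\mathbf R^n,\qquad g:[0,T]\times\mathbf R^n\to\mathbf R$$

be given. A *process* is a pair $(x,u)$ satisfying

$$x'=f(t,x,u(t)),\qquad u(t)\in U\quad\text{a.e.}\tag{1.1}$$

It is *feasible* if $g(t,x(t))\le0$ for all $t$. The value function of Mayer's problem is

$$V(\tau,z)=\inf\{\psi(x(T))\mid (x,u)\text{ is feasible on }[\tau,T],\ x(\tau)=z\}.$$

Fix an optimal process $(\bar x,\bar u)$ starting from $(0,x_0)$ and put $\bar V=V(0,x_0)$. Let $\Phi(s,t)$ be the transition matrix of $y'=f_x(t,\bar x(t),\bar u(t))y$, and set

$$S=\{t\mid g(t,\bar x(t))=0\},\qquad \varphi(t)=\nabla_xg(t,\bar x(t)),\qquad \psi'=\nabla\psi(\bar x(T)),$$

$$\Delta f(t,u)=f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t)),\qquad p_0(t)=\Phi(T,t)^*\psi'.$$

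We give costates the sign of $\nabla V$, so that the maximum condition becomes a minimum condition. Under hypothesis (H1) below, the maximum principle reads as follows (see [7]).

**Theorem 1.1.** *There exist $c\in\{0,1\}$ and a finite measure $\mu\ge0$ on $S$, not both zero, such that*

$$q(t)=c\,p_0(t)+\int_{[t,T]}\Phi(s,t)^*\varphi(s)\,d\mu(s)\tag{1.2}$$

*satisfies, for almost all $t$,*

$$\langle q(t),\Delta f(t,u)\rangle\ge0\qquad\forall u\in U.\tag{1.3}$$

The problem is *normal* if this is impossible with $c=0$. When $c=1$ we denote the function (1.2) by $q_\mu$.

Without state constraints, the costate is a generalized gradient of $V(t,\cdot)$ [8] and, for smooth data, a supergradient [4]. Kim [12] studied the supergradient relation under state constraints by varying the state while keeping the control frozen. Under an invariance and an interiority hypothesis, this yields a supergradient along a cone of directions. The last computation in the proof of [12, Theorem 3.4] shows that this supergradient is $p_0(t)$: the multiplier cancels. Relations involving the true costate were obtained later in [6], [11] and [1] and, for an auxiliary value function, in [2].

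The purpose of such relations is to tell what a perturbation of the motion costs. Consider the disturbed system

$$x'=f(t,x,u(t))+\varepsilon\,d(t,x,w(t)),\qquad w(t)\in W,\tag{1.4}$$

where $W\subset\mathbf R^l$ is nonempty and compact, and set

$$\bar d(t,w)=d(t,\bar x(t),w),\qquad h(t,q)=\max_{w\in W}\langle q,\bar d(t,w)\rangle .$$

A *strategy* is a map $\alpha$ from measurable disturbances to controls which is nonanticipative [10]: if $w_1=w_2$ a.e. on $[0,t]$, then $\alpha[w_1]=\alpha[w_2]$ a.e. on $[0,t]$. It is *safe* if, for every $w$, the solution of (1.4) with $u=\alpha[w]$ and $x(0)=x_0$ satisfies the state constraint. Dynamic programming computes the guaranteed cost

$$R_\varepsilon=\inf_{\alpha\text{ safe}}\ \sup_w\ \psi(x(T)).$$

Suppose that the problem is normal and well posed, with a unique costate $\bar q$. A disturbance known in advance then changes the optimal cost by $\varepsilon\int\langle\bar q,\bar d(t,w)\rangle dt+o(\varepsilon)$ (see [15], [3]). This suggests the *classical price*

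$$R_\varepsilon=\bar V+\varepsilon\int_0^Th(t,\bar q(t))\,dt+o(\varepsilon).\tag{1.5}$$

We show that (1.5) fails already for the double integrator. The problem remaining at time $t$ may have many costates although the original problem has only one, and an unforeseen disturbance can exploit them. Our results are the following.

- Theorem 3.1 replaces the integral in (1.5) by $\sup\mathbb E\int h(t,q(t))dt$, taken over *branching costates*. For normal problems this is always an upper bound, approached by sampled state feedback. It is exact in convex problems, and in nonlinear problems for corrections of size $o(\sqrt\varepsilon)$. Nothing is assumed about the contact set or the order of the constraint, and no inward pointing condition is used.
- Theorem 4.3 puts no restriction on the strategies. For normal Bolza problems with a unique multiplier, either convex or well posed with quadratic growth, (1.5) holds for all disturbances exactly when $\bar q(t)$ is a.e. an extreme subgradient of $V(t,\cdot)$. This is so if $\bar q(t)$ is a supergradient, in Kim's sense, along a cone with nonempty interior.
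- Theorem 5.1 gives the unrestricted price explicitly for well-posed nonlinear problems in which extremality fails only on strictly saturated arcs preceding finitely many nondegenerate isolated contacts.

We do not determine the unrestricted price of every nonlinear problem. Example 3.2 shows that the data entering the maximum principle cannot determine it.

Several of our tools have a history. Conditional expectations of dual variables are basic in multistage stochastic programming [16] and in Krasovskii's stochastic program synthesis for linear-convex differential games [13]. Lemma 2.6 is a duality statement of that kind. Scenario trees are standard in min-max predictive control [17], and linearized open-loop robust problems are studied in [9]. The inconsistency in time of multipliers at kinks of a value function is analyzed, in discrete time, in [14]. To our knowledge, the expansion of the state-constrained feedback value, the extreme point criterion and the formula at contact points are new.

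## 2. Hypotheses and Definitions

We assume throughout:

**(H1)** The maps $f$ and $d$ are measurable in $t$ and bounded by $C(1+|x|)$ for $u\in U$, $w\in W$. The maps $f$, $f_x$, $d$ are locally Lipschitz in their remaining variables, uniformly in $t$. The maps $g$ and $\nabla_xg$ are continuous. The gradients $\nabla_xg$ and $\nabla\psi$ are locally Lipschitz in $x$, uniformly in $t$.

**(H2)** The problem is normal.

The next two hypotheses are used only where stated. We write $\|\cdot\|_1$ for the $L^1$ norm.

**(H3)** (Well-posedness.) If processes $(x_k,u_k)$ from $x_0$ satisfy $\limsup_k\max_tg(t,x_k(t))\le0$ and $\limsup_k\psi(x_k(T))\le\bar V$, then $\|u_k-\bar u\|_1\to0$.

**(H4)** (Quadratic growth.) There is $\kappa>0$ such that $\psi(x(T))\ge\bar V+\kappa\|u-\bar u\|_1^2$ for all feasible processes from $x_0$.

The problem has *Bolza form* if $x=(z,x_n)$, $\psi=\psi_0(z)+x_n$, and $f,g$ do not depend on $x_n$. Any problem takes this form after a coordinate is adjoined. A problem in Bolza form is *convex* if:

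- $U$, $\psi_0$ and $g(t,\cdot)$ are convex;
- the first $n-1$ components of $f$ are affine in $(z,u)$, and the last is convex and $C^1$ in $(z,u)$.

Whenever convexity is invoked, $d$ is taken independent of $x$.

**Definition 2.1.** A *multiplier on* $[\tau,T]$ is a finite measure $\mu\ge0$ on $S\cap[\tau,T]$ such that $q_\mu$ satisfies (1.3) a.e. on $[\tau,T]$. For $\tau=0$ we simply say multiplier. The convex set of all the corresponding vectors $q_\mu(\tau)$ is denoted by $Q(\tau)$.

A *tree* is a finite set $\Omega$ with an increasing family of algebras $\mathcal F_t$, constant on each interval $[t_i,t_{i+1})$ of a finite partition of $[0,T)$. A family of functions $v_\omega(t)$ is *adapted* if $\omega\mapsto v_\omega(t)$ is $\mathcal F_t$-measurable for almost all $t$.

**Definition 2.2.** A *branching multiplier* consists of a tree, a probability giving positive mass to every $\omega\in\Omega$, and finite measures $\mu_\omega\ge0$ on $S$, such that

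$$q(t)=\mathbb E\,[\,q_\mu(t)\mid\mathcal F_t\,]$$

satisfies (1.3) for every $\omega$ and almost all $t$. We call $q$ a *branching costate* and define

$$\Pi=\sup\Big\{\mathbb E\int_0^Th(t,q(t))\,dt\ \Big|\ q\text{ is a branching costate}\Big\}.\tag{2.1}$$

Between the times $t_i$, a branching costate obeys the usual adjoint equation. At $t_i$ it may split into several costates whose mean is its former value. The trajectory $\bar x$ does not branch. By the tower property,

$$\mathbb E\mu\text{ is a multiplier with costate }\mathbb Eq,\qquad q_\omega(t)\in Q(t).\tag{2.2}$$

For the second assertion, use the restriction of $\mathbb E[\mu\mid\mathcal F_t]$ to $[t,T]$.

We write $\partial_-V(t)$ for the Fréchet subdifferential of $V(t,\cdot)$ at $\bar x(t)$. It consists of the $\xi$ such that $V(t,\bar x(t)+\zeta)\ge\bar V+\langle\xi,\zeta\rangle-o(|\zeta|)$. Following [12], for $E\subset\mathbf R^n$ we let $\partial_+^EV(t)$ be the set of $\xi$ such that

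$$\limsup_{\lambda\to0^+,\ \zeta'\to\zeta}\frac{V(t,\bar x(t)+\lambda\zeta')-\bar V}{\lambda}\le\langle\xi,\zeta\rangle\qquad\forall\zeta\in E.$$

For $v\in L^1$ put $y_v(t)=\int_0^t\Phi(t,s)v(s)ds$. A function $v$ given on a subinterval is extended by zero. Fubini's theorem gives, for every finite measure $\mu$,

$$\langle\psi',y_v(T)\rangle+\int\langle\varphi,y_v\rangle d\mu=\int_0^T\langle q_\mu,v\rangle dt.\tag{2.3}$$

Let $\mathcal V$ be the convex cone of finite sums $\sum_ja_j\Delta f(\cdot,u_j(\cdot))$, where $a_j\ge0$ and the $u_j$ are controls.

**Lemma 2.3.** *Let $(x_1,u_1)$ solve (1.1) and let $(x_2,u_2,w)$ solve (1.4) on $[\tau,T]$, with $0\le\varepsilon\le1$ and initial states in a fixed bounded set. Put*

$$\zeta=x_2(\tau)-x_1(\tau),\qquad v=\Delta f(t,u_2)-\Delta f(t,u_1)+\varepsilon\bar d(t,w),$$

*and $\beta=\sum_i(\|x_i-\bar x\|_\infty+\|u_i-\bar u\|_1)$. Then*

$$\|x_2-x_1-\Phi(\cdot,\tau)\zeta-y_v\|_\infty\le C\beta\,(|\zeta|+\|u_2-u_1\|_1+\varepsilon).\tag{2.4}$$

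*If $(x,u,w)$ solves (1.4), satisfies the constraint and starts from $\bar x(\tau)+\zeta$ with $|\zeta|\le1$, then for every finite measure $\mu\ge0$ on $S\cap[\tau,T]$,*

$$\begin{aligned}\psi(x(T))-\bar V\ge{}&\langle q_\mu(\tau),\zeta\rangle+\int_\tau^T\langle q_\mu,\Delta f(t,u)+\varepsilon\bar d(t,w)\rangle dt\\&-C(1+\mu(S))(|\zeta|+\|u-\bar u\|_1+\varepsilon)^2.\end{aligned}\tag{2.5}$$

*In the convex case, (2.5) holds with $C=0$ and with $f_u(t,\bar x,\bar u)(u-\bar u)$ in place of $\Delta f(t,u)$. Condition (1.3) remains true after the same replacement.*

**Proof.** Let $e=x_2-x_1$. Gronwall's lemma gives $\|e\|_\infty\le C(|\zeta|+\|u_2-u_1\|_1+\varepsilon)$. By (H1),

$$|e'-f_x(t,\bar x,\bar u)e-v|\le C(\beta+|u_2-\bar u|)|e|+C\beta(|u_2-u_1|+\varepsilon),$$

and (2.4) follows by variation of constants. For (2.5), start from $\psi(x(T))\ge\psi(x(T))+\int g(t,x(t))d\mu$, expand about $\bar x$, and use (2.4) with $(x_1,u_1)=(\bar x,\bar u)$, together with (2.3).

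In the convex case let $y=\Phi(\cdot,\tau)\zeta+y_v$ with $v=f_u(u-\bar u)+\varepsilon\bar d$. The first $n-1$ components of $x-\bar x-y$ vanish and the last is nonnegative. The gradient inequalities for $\psi$ and $g$ then give (2.5) without remainder. The final assertion follows by differentiating (1.3) along the segment from $\bar u(t)$ to $u$. □

**Lemma 2.4.** *For each $v\in\mathcal V$ there is $M$ with the following property. For every control $u$ and $0<\lambda<1/M$ there is a control $\tilde u$ with*

$$\|\tilde u-u\|_1\le M\lambda,\qquad\|y_{\Delta f(\cdot,\tilde u)-\Delta f(\cdot,u)}-\lambda y_v\|_\infty\le M\lambda(\lambda+\|u-\bar u\|_1).$$

*The same holds on any subinterval.*

**Proof.** This is the usual needle variation. Write $v=\sum a_j\Delta f(\cdot,u_j)$ and divide the interval into $K$ equal parts. In each part use $u_j$ on a subinterval of relative length $\lambda a_j$, and use $u$ elsewhere. As $K\to\infty$, the function $\Delta f(\cdot,\tilde u)-\Delta f(\cdot,u)$ converges weakly* in $L^\infty$ to $\lambda v-\lambda(\sum a_j)\Delta f(\cdot,u)$. The corresponding functions $y$ converge uniformly, so a large $K$ suffices. □

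**Lemma 2.5.** *There is $v_0\in\mathcal V$ with $\langle\varphi,y_{v_0}\rangle\le-1$ on $S$. There is also a constant $C_0$ such that every branching multiplier satisfies $\mathbb E\mu(S)\le C_0$ and $\mathbb E|q(t)|\le C_0$. In particular $\Pi$ is finite.*

**Proof.** If there were no $v_0$, we could separate the cone $\{\langle\varphi,y_v\rangle|_S\mid v\in\mathcal V\}$ from the open negative cone of $C(S)$. This gives a nonzero measure $\mu\ge0$ for which the function (1.2) with $c=0$ satisfies $\int\langle q,v\rangle dt\ge0$ on $\mathcal V$. Take $v=1_B\Delta f(\cdot,u)$, with $B$ measurable and $u$ in a countable dense subset of $U$. We obtain (1.3), contrary to (H2).

By (2.3) with $v=v_0$, every multiplier has mass at most $\langle\psi',y_{v_0}(T)\rangle$. Now use (2.2). □

**Lemma 2.6.** *Fix a tree, numbers $a_\omega$ and continuous functions $b_\omega$. Let*

$$\gamma>\sup\mathbb E\Big[a+\int b\,d\mu\Big],$$

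*where the supremum is over all branching multipliers on this tree, including the choice of probability. Then there is an adapted family $v_\omega\in\mathcal V$ such that, for every $\omega$,*

$$a_\omega+\langle\psi',y_{v_\omega}(T)\rangle<\gamma,\qquad b_\omega+\langle\varphi,y_{v_\omega}\rangle<0\ \text{ on }S.$$

**Proof.** Suppose not. The adapted families form a convex cone. Separation in $(\mathbf R\times C(S))^\Omega$ therefore gives numbers $\pi_\omega\ge0$ and measures $\nu_\omega\ge0$, not all zero, such that

$$\sum_\omega\Big[\pi_\omega(a_\omega-\gamma)+\int b_\omega\,d\nu_\omega\Big]\ge0\tag{2.6}$$

and, for every adapted family,

$$\sum_\omega\Big[\pi_\omega\langle\psi',y_{v_\omega}(T)\rangle+\int\langle\varphi,y_{v_\omega}\rangle d\nu_\omega\Big]\ge0.\tag{2.7}$$

The choice $v_\omega=v_0$ shows that some $\pi_\omega$ is positive, so we may assume $\sum\pi_\omega=1$.

Let $\mu_0$ be a multiplier, which exists by Theorem 1.1. For $0<\delta<1$ put

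$$(\pi^\delta_\omega,\nu^\delta_\omega)=(1-\delta)(\pi_\omega,\nu_\omega)+\frac{\delta}{|\Omega|}(1,\mu_0).$$

This pair also satisfies (2.7). With the probability $\pi^\delta$ and the measures $\mu_\omega=\nu_\omega^\delta/\pi_\omega^\delta$, that inequality reads $\mathbb E\int\langle q,v\rangle dt\ge0$, where $q(t)=\mathbb E[q_\mu(t)\mid\mathcal F_t]$. Testing with $\Delta f(\cdot,u)$ restricted to an atom of $\mathcal F_{t_i}$ and a measurable subset of $[t_i,t_{i+1})$ gives (1.3). Thus $\mu$ is a branching multiplier. By (2.6), the limit of $\mathbb E[a+\int b\,d\mu]$ as $\delta\to0$ is at least $\gamma$, a contradiction. □

Lemmas 2.5 and 2.6 apply equally to the problem starting from $(\tau,\bar x(\tau))$, whenever that problem is normal.

## 3. Relationship between the Guaranteed Cost and Branching Costates

Let $R_\varepsilon(r)$ be defined like $R_\varepsilon$, using only safe strategies with $\|\alpha[w]-\bar u\|_1\le r$ for all $w$.

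**Theorem 3.1.** *Assume* (H1) *and* (H2).

(i) *For each $\eta>0$ there are a constant $M$ and finitely many instants with the following property. For all small $\varepsilon$, some safe strategy that uses only the states measured at these instants satisfies*

$$\|\alpha[w]-\bar u\|_1\le M\varepsilon,\qquad\psi(x(T))\le\bar V+\varepsilon(\Pi+\eta)\qquad\forall w.$$

*In particular $R_\varepsilon\le\bar V+\varepsilon\Pi+o(\varepsilon)$.*

(ii) *If $r_\varepsilon/\varepsilon\to\infty$ and $r_\varepsilon/\sqrt\varepsilon\to0$, then $R_\varepsilon(r_\varepsilon)=\bar V+\varepsilon\Pi+o(\varepsilon)$.*

(iii) *If the problem is convex, then $R_\varepsilon=\bar V+\varepsilon\Pi+o(\varepsilon)$.*

**Proof.** *1st step: a tree of delayed disturbances.* Let $\ell=T/N$ and $t_i=i\ell$. For $1\le i<N$ put

$$\xi_i[w]=\int_{t_{i-1}}^{t_i}\Phi(t_i,s)\bar d(s,w(s))\,ds.$$

Choose a finite subset $\Omega_i$ of the range of $\xi_i[\cdot]$ that is $\ell^2$-dense in this range. Let $\Omega=\prod_i\Omega_i$, and let $\mathcal F_t$ be generated by the coordinates $\omega_i$ with $t_i\le t$. Define an adapted family by

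$$e_\omega=0\ \text{ on }[0,t_1),\qquad e_\omega(t)=\ell^{-1}\Phi(t,t_i)\omega_i\ \text{ on }[t_i,t_{i+1}).$$

The integral of $\Phi(0,t)e_\omega$ over $[t_i,t_{i+1}]$ is $\Phi(0,t_i)\omega_i$. That of $\Phi(0,t)\bar d(t,w)$ over $[t_{i-1},t_i]$ is $\Phi(0,t_i)\xi_i[w]$. Hence, with $C_1$ independent of $N$,

$$\max_i|\omega_i-\xi_i[w]|\le2\ell^2\quad\Longrightarrow\quad\|y_{\bar d(\cdot,w)}-y_{e_\omega}\|_\infty\le C_1\ell.\tag{3.1}$$

For every vector $q$ we also have $\langle q,e_\omega(t)\rangle\le h(t,q)+\sigma_N(t)|q|$, where

$$\sigma_N(t)=\frac1\ell\int_{t_{i-1}}^{t_i}\max_{w\in W}|\Phi(t,s)\bar d(s,w)-\bar d(t,w)|\,ds\quad\text{on }[t_i,t_{i+1}),$$

and $\sigma_N=\sup|\bar d|$ on $[0,t_1)$. Translations are continuous in $L^1(0,T;C(W;\mathbf R^n))$, so $\|\sigma_N\|_1\to0$.

Set

$$a_\omega=\langle\psi',y_{e_\omega}(T)\rangle+C_1|\psi'|\ell,\qquad b_\omega=\langle\varphi,y_{e_\omega}\rangle+C_1\|\varphi\|_\infty\ell.$$

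By (2.3), the adaptedness of $e$ and Lemma 2.5, every branching multiplier on this tree satisfies

$$\mathbb E\Big[a+\int b\,d\mu\Big]\le\mathbb E\int_0^T\langle q,e\rangle dt+C\ell\le\Pi+C_0\|\sigma_N\|_1+C\ell.$$

Fix $N$ so that the right side is less than $\Pi+\eta$. Let $v_\omega$ be given by Lemma 2.6 with $\gamma=\Pi+\eta$.

*2nd step: the feedback.* Suppose that $\omega_1,\dots,\omega_i$ have been chosen by time $t_i$. They determine $v_\omega$ on $[t_i,t_{i+1})$. On this interval apply the control given by Lemma 2.4 for $v_\omega$, with $u=\bar u$ and $\lambda=\varepsilon$.

Let $\hat x$ be the state that this control would produce at $t_{i+1}$ from $x(t_i)$ without disturbance. If $i+1<N$, choose as $\omega_{i+1}$ a point of $\Omega_{i+1}$ nearest to $(x(t_{i+1})-\hat x)/\varepsilon$, breaking ties by a fixed order.

This defines a strategy with $\|\alpha[w]-\bar u\|_1\le M\varepsilon$. By (2.4), the measured quotient equals $\xi_{i+1}[w]+O(\varepsilon)$, so (3.1) applies for small $\varepsilon$. Again by (2.4), uniformly in $w$,

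$$x=\bar x+\varepsilon\big(y_{v_\omega}+y_{\bar d(\cdot,w)}\big)+O(\varepsilon^2).$$

Consequently

$$g(t,x(t))\le g(t,\bar x(t))+\varepsilon\big(b_\omega+\langle\varphi,y_{v_\omega}\rangle\big)(t)+O(\varepsilon^2),$$

$$\psi(x(T))\le\bar V+\varepsilon\big(a_\omega+\langle\psi',y_{v_\omega}(T)\rangle\big)+O(\varepsilon^2).$$

As $\Omega$ is finite, the coefficient of $\varepsilon$ in the first inequality has a negative upper bound on an open neighborhood of $S$. Outside that neighborhood, $g(t,\bar x(t))$ has a negative upper bound. The strategy is therefore safe for small $\varepsilon$, and (i) follows.

*3rd step: the lower bound.* Fix a branching multiplier and a safe strategy $\alpha$. By measurable selection, choose an adapted family of disturbances with

$$\langle q_\omega(t),\bar d(t,w_\omega(t))\rangle=h(t,q_\omega(t)).\tag{3.2}$$

If $\omega$ and $\omega'$ lie in one atom of $\mathcal F_{t_i}$, then $w_\omega=w_{\omega'}$ a.e. on $[0,t_{i+1}]$. Hence $u_\omega=\alpha[w_\omega]$ is adapted.

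Apply (2.5) with $\tau=0$, $\zeta=0$ and the measure $\mu_\omega$, and take expectations. Since $u$ and $w$ are adapted, $q_\mu(t)$ may be replaced by $q(t)$. By (1.3) and (3.2),

$$\sup_w\psi(x(T))\ge\bar V+\varepsilon\,\mathbb E\int_0^Th(t,q)\,dt-C(1+C_0)\big(\varepsilon+\max_\omega\|u_\omega-\bar u\|_1\big)^2.$$

The last term is $o(\varepsilon)$ for the strategies in (ii), and it is absent in the convex case. Taking the supremum over branching costates and using (i) proves (ii) and (iii). □

**Example 3.2.** The restriction in (ii) is needed. Let $T=3$, $x_0=0$, $U=[-1,1]^2$, $W=[-1,1]$, $K\ge0$, and

$$x_1'=1_{[0,1]}u_2,\qquad x_2'=1_{[0,1]}u_1+\varepsilon1_{[1,2]}w+K1_{[2,3]}x_1u_1,\qquad x_3'=|u|^2,$$

with $\psi=x_3-x_2$ and $g=x_2+t-3$. Then $\bar u=0$, the only multiplier is the unit mass at $3$, and (H1)–(H4) hold. The objects $\Phi,\Delta f,\varphi,\psi',S,h$ do not depend on $K$.

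For $K=0$, safety forces $x_2(1)\le-\varepsilon$, and $R_\varepsilon=2\varepsilon+\varepsilon^2$. By (iii), $\Pi=2$ for every $K$.

For $K>1$, use $u_2=\sqrt{\varepsilon/K}$ on $[0,1]$ and $u_1=-\sqrt{\varepsilon/K}\int_1^2w\,dt$ on $[2,3]$, all other control values being zero. This strategy is safe and gives $x_2(3)=0$. Hence $R_\varepsilon\le2\varepsilon/K$. A deviation of order $\sqrt\varepsilon$ buys control authority that does not exist along $\bar x$.

## 4. Relationship between the Classical Price and the Value Function

From now on the multiplier is assumed unique. We denote it by $\bar\mu$ and its costate by $\bar q$. Call a time $\tau$ *regular* if the problem starting from $(\tau,\bar x(\tau))$ is normal and has only one multiplier. That multiplier is then the restriction of $\bar\mu$. In particular $0$ is regular.

**Lemma 4.1.** *Let $\tau$ be regular and $\lambda_k\to0^+$. Let $(x_k,u_k)$ be processes on $[\tau,T]$ with $x_k(\tau)\to\bar x(\tau)$, $\|u_k-\bar u\|_1\to0$ and*

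$$g(t,x_k(t))\le\lambda_k(b(t)+o(1))\quad\text{uniformly in }t,$$

*where $b$ is bounded and upper semicontinuous. Then*

$$\psi(x_k(T))\ge V(\tau,x_k(\tau))-\lambda_k\int_{[\tau,T]}b\,d\bar\mu-o(\lambda_k).\tag{4.1}$$

*If $\tau=0$, $x_k(0)=x_0$ and* (H4) *holds, the term $\frac\kappa2\|u_k-\bar u\|_1^2$ may be added on the right.*

**Proof.** By approximation from above we may assume $b$ continuous. Let $\eta>0$. Lemma 2.6 for a one-point tree gives $v\in\mathcal V$, supported in $[\tau,T]$, with

$$b+\langle\varphi,y_v\rangle<0\ \text{ on }S\cap[\tau,T],\qquad\langle\psi',y_v(T)\rangle<\int_{[\tau,T]}b\,d\bar\mu+\eta.$$

Lemmas 2.4 and 2.3 give processes $(\tilde x_k,\tilde u_k)$ with the same initial states, such that $\|\tilde u_k-u_k\|_1=O(\lambda_k)$ and $\tilde x_k=x_k+\lambda_ky_v+o(\lambda_k)$. For large $k$ they are feasible: near $S$ by the choice of $v$, and elsewhere because $\tilde x_k\to\bar x$ uniformly. Thus $\psi(\tilde x_k(T))\ge V(\tau,x_k(\tau))$, which gives (4.1) since $\eta$ is arbitrary. For the last assertion, apply (H4) to $\tilde u_k$ and use $\|\tilde u_k-\bar u\|_1^2\ge\frac12\|u_k-\bar u\|_1^2-O(\lambda_k^2)$. □

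Let $\tau$ be regular and fix $w$. Let $(x_\varepsilon,u_\varepsilon,w)$ solve (1.4) on $[\tau,T]$ and satisfy the constraint, with $x_\varepsilon(\tau)\to\bar x(\tau)$ and $u_\varepsilon\to\bar u$ in $L^1$. By (2.4), removing the disturbance changes the state by $-\varepsilon y+o(\varepsilon)$, where $y=y_{\bar d(\cdot,w)}$. Lemma 4.1 with $b=-\langle\varphi,y\rangle$ gives

$$\psi(x_\varepsilon(T))\ge V(\tau,x_\varepsilon(\tau))+\varepsilon\int_\tau^T\langle\bar q,\bar d(t,w)\rangle dt-o(\varepsilon).\tag{4.2}$$

The quadratic term may be added under the same conditions as in the lemma.

Call safe strategies $\alpha_\varepsilon$ *almost optimal* if their guaranteed cost is at most $R_\varepsilon+\varepsilon^2$. By Theorem 3.1(i), they exist for small $\varepsilon$ and this cost is at most $\bar V+O(\varepsilon)$. Under (H3) it follows that $\alpha_\varepsilon[w]\to\bar u$ in $L^1$ for each $w$.

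**Proposition 4.2.** *Assume that the multiplier is unique, and that the problem is convex or satisfies* (H3) *and* (H4). *Let $0<\tau<T$ and $\bar\mu(\{\tau\})=0$. Then*

$$\bar q(\tau)\in\partial_-V(\tau)\subset Q(\tau).$$

*Moreover, for each $\xi\in Q(\tau)$ we have $(1-\delta)\bar q(\tau)+\delta\xi\in\partial_-V(\tau)$ for all small $\delta\ge0$.*

**Proof.** Let $\xi\in\partial_-V(\tau)$. Consider $y=\Phi(\cdot,\tau)\zeta+y_v$, where $\zeta\in\mathbf R^n$ and $v\in\mathcal V$ is supported in $[\tau,T]$. If $\langle\varphi,y\rangle<0$ on $S\cap[\tau,T]$, then Lemmas 2.3 and 2.4 give feasible trajectories $\bar x+\lambda y+o(\lambda)$ starting from $\bar x(\tau)+\lambda\zeta$. Hence $\langle\psi',y(T)\rangle\ge\langle\xi,\zeta\rangle$.

By separation there are $\pi\ge0$ and a measure $\nu\ge0$ on $S\cap[\tau,T]$, not both zero, such that for all $(\zeta,v)$,

$$\pi\big(\langle\psi',y(T)\rangle-\langle\xi,\zeta\rangle\big)+\int\langle\varphi,y\rangle d\nu\ge0.$$

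Taking for $y$ the restriction of $y_{v_0}$ shows that $\pi>0$. Then $\mu=\nu/\pi$ is a multiplier on $[\tau,T]$ with $q_\mu(\tau)=\xi$. This proves the inclusion in $Q(\tau)$.

Now let $\xi\in Q(\tau)$. In the convex case (2.5) gives $\xi\in\partial_-V(\tau)$, and we are done. Otherwise, let $(x_k,u_k)$ be feasible on $[\tau,T]$ with

$$x_k(\tau)=\bar x(\tau)+\lambda_k\zeta_k,\qquad\lambda_k\to0^+,\qquad\zeta_k\to\zeta,\qquad\psi(x_k(T))\le\bar V+O(\lambda_k).$$

Only such sequences could violate a subgradient inequality. Extend $u_k$ by $\bar u$ on $[0,\tau)$, and let $\hat x_k$ be its trajectory from $x_0$. By (H3), $u_k\to\bar u$. By (2.4), $\hat x_k=x_k-\lambda_k\Phi(\cdot,\tau)\zeta+o(\lambda_k)$ on $[\tau,T]$.

Apply Lemma 4.1 to $\hat x_k$ on $[0,T]$, taking for $b$ the upper semicontinuous envelope of $-1_{[\tau,T]}\langle\varphi,\Phi(\cdot,\tau)\zeta\rangle$. Since $\bar\mu(\{\tau\})=0$,

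$$\psi(x_k(T))\ge\bar V+\lambda_k\langle\bar q(\tau),\zeta\rangle+\tfrac\kappa2\|u_k-\bar u\|_1^2-o(\lambda_k).$$

On the other hand, (2.5) gives, with $C_\xi$ independent of the sequence,

$$\psi(x_k(T))\ge\bar V+\lambda_k\langle\xi,\zeta\rangle-C_\xi\|u_k-\bar u\|_1^2-o(\lambda_k).$$

Add these inequalities with weights $1-\delta$ and $\delta$. If $\delta C_\xi\le(1-\delta)\kappa/2$, the quadratic terms may be discarded, and the result follows. □

**Theorem 4.3.** *Assume* (H1), (H2), *Bolza form and uniqueness of the multiplier. Assume also that the problem is convex or satisfies* (H3) *and* (H4). *Then the following are equivalent.*

(a) *The classical price (1.5) holds for every $d$ and $W$.*

(b) *It holds when $d(t,x,w)=w$ and $W$ is the unit ball of $\mathbf R^n$.*

(c) *Every branching costate equals $\bar q$ almost everywhere.*

(d) *For almost all $t$, $\bar q(t)$ is an extreme point of $Q(t)$.*

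(e) *For almost all $t$, $\bar q(t)$ is an extreme point of $\partial_-V(t)$.*

*If they fail, then for the disturbance in* (b),

$$\liminf_{\varepsilon\to0^+}\frac{R_\varepsilon-\bar V}{\varepsilon}>\int_0^T|\bar q(t)|\,dt.\tag{4.3}$$

**Proof.** Proposition 4.2 gives (d)⇔(e), since $\bar\mu$ has at most countably many atoms. By (2.2), a branching costate takes its values in $Q(t)$ and has mean $\bar q(t)$. Hence (d)⇒(c).

Suppose that (d) fails. Choose $\tau\in(0,T)$ with $\bar\mu(\{\tau\})=0$, and multipliers $\mu_1,\mu_2$ on $[\tau,T]$ whose costates at $\tau$ are distinct and have mean $\bar q(\tau)$. Give the measures $\bar\mu|_{[0,\tau)}+\mu_i$ equal probabilities, and reveal $i$ at time $\tau$. This is a branching multiplier. Its mean is $\bar\mu$, so neither $\mu_i$ has an atom at $\tau$. The two costates are thus right continuous at $\tau$ and differ on an interval. Hence (c)⇒(d).

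Assume (c). Then $\Pi=\int h(t,\bar q)dt$, so Theorem 3.1 gives the upper bound in (1.5), and equality in the convex case. Under (H3), the lower bound is (4.2) with $\tau=0$, applied to almost optimal strategies and a disturbance maximizing $\langle\bar q,\bar d\rangle$. Thus (c)⇒(a), and (a)⇒(b) is trivial.

It remains to prove (4.3) when (c) fails. Take a branching costate $q$ not a.e. equal to $\bar q$, and put $q^\delta=(1-\delta)\bar q+\delta q$ for $0<\delta\le1$. In Bolza form all these vectors have last component $1$, and the Euclidean norm is strictly convex on that hyperplane. Since $\mathbb Eq^\delta=\bar q$,

$$\mathbb E\int_0^T|q^\delta|\,dt>\int_0^T|\bar q|\,dt.\tag{4.4}$$

In the convex case we conclude by Theorem 3.1(iii). Otherwise, let almost optimal strategies respond to the adapted disturbance $w=q^\delta/|q^\delta|$. By (4.2) with its quadratic term,

$$\mathbb E\psi(x(T))\ge\bar V+\varepsilon\,\mathbb E\int\langle\bar q,w\rangle dt+\tfrac\kappa2\mathbb E\|u-\bar u\|_1^2-o(\varepsilon).$$

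As in the 3rd step of Theorem 3.1, with $C'$ independent of $\delta$,

$$\mathbb E\psi(x(T))\ge\bar V+\varepsilon\,\mathbb E\int\langle q,w\rangle dt-C'\,\mathbb E\|u-\bar u\|_1^2-O(\varepsilon^2).$$

Choose $\delta>0$ with $\delta C'\le(1-\delta)\kappa/2$, and add with weights $1-\delta$ and $\delta$. We get $R_\varepsilon\ge\bar V+\varepsilon\mathbb E\int|q^\delta|dt-o(\varepsilon)$. Together with (4.4), this proves (4.3). □

Say that $\bar u$ is *strictly saturated* on an interval if, for some $k>0$ and almost all $t$ in it,

$$\langle\bar q(t),\Delta f(t,u)\rangle\ge k|u-\bar u(t)|\qquad\forall u\in U.\tag{4.5}$$

For a control-affine system with box constraints, this means that the switching functions stay away from zero.

**Corollary 4.4.** *Assume the hypotheses of Theorem 4.3.*

(i) *If for almost all $t$ we have $\bar q(t)\in\partial_+^{E(t)}V(t)$ for some set $E(t)$ spanning $\mathbf R^n$, then* (a)–(e) *hold.*

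(ii) *If $\bar u$ is strictly saturated on $(\tau,s)$ and $\bar\mu((\tau,s])>0$, then* (a)–(e) *fail.*

**Proof.** (i) Suppose that $\bar q(t)=\frac12(\xi_1+\xi_2)$ with $\xi_i\in\partial_-V(t)$. For $\zeta\in E(t)$ we have $\langle\xi_i,\zeta\rangle\le\langle\bar q(t),\zeta\rangle$, and both inequalities must be equalities. Hence $\xi_1=\xi_2$, which is (e).

(ii) Give the measures $\bar\mu\pm\delta\bar\mu|_{(\tau,s]}$ equal probabilities, and reveal the sign at time $\tau$. By (4.5) this is a branching multiplier for small $\delta>0$. Lemma 2.5 shows that $\varphi\ne0$ on $S$, so the two costates do not agree almost everywhere on $(\tau,s)$. Thus (c) fails. □

Kim's vector $p_0$ enters the price when the control is frozen. Let $R_\varepsilon^{\rm ol}$ be defined like $R_\varepsilon$, using only strategies that do not depend on $w$.

**Proposition 4.5.** *Assume* (H3) *and uniqueness of the multiplier. Put $b(s)=\int_0^sh(t,\Phi(s,t)^*\varphi(s))dt$. Then*

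$$R_\varepsilon^{\rm ol}=\bar V+\varepsilon\Big(\int_0^Th(t,p_0(t))\,dt+\int b\,d\bar\mu\Big)+o(\varepsilon).$$

**Proof.** Let $u_\varepsilon\to\bar u$ in $L^1$, and let $\hat x$ be the undisturbed trajectory. By (2.4), uniformly in $s$,

$$\sup_wg(s,x(s))=g(s,\hat x(s))+\varepsilon b(s)+o(\varepsilon),$$

$$\sup_w\psi(x(T))=\psi(\hat x(T))+\varepsilon\int_0^Th(t,p_0)\,dt+o(\varepsilon).$$

The upper bound follows from Lemma 2.6, applied to a one-point tree and the continuous function $b$, and from Lemma 2.4. Almost optimal controls then converge to $\bar u$ by (H3), and Lemma 4.1 with $-b$ gives the lower bound. □

## 5. The Price at Isolated Contact Points

Suppose that there are times $\rho_0=0$ and $\rho_{j-1}\le\theta_j<s_j<\rho_j<T$, for $j=1,\dots,N$, with the following properties.

**(T1)** The times $\rho_0,\dots,\rho_N$ are regular. For almost all $t$ outside $J=\bigcup_j(\theta_j,s_j)$, $\bar q(t)$ is an extreme point of $Q(t)$.

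**(T2)** We have $S\cap(\theta_j,\rho_j]=\{s_j\}$ and $\bar m_j:=\bar\mu(\{s_j\})>0$.

**(T3)** The control $\bar u$ is strictly saturated on $[\tau,\rho_j]$ for every $\tau\in(\theta_j,s_j)$. For $t$ near $s_j$, $\bar u$ is constant and $f$ is $C^1$ in all variables.

Typically $\theta_j$ is the last switching time before the contact at $s_j$.

Put $n_j(t)=\Phi(s_j,t)^*\varphi(s_j)$. For $t\in(\theta_j,s_j)$, a multiplier on $[t,T]$ can differ from $\bar\mu$ only in its mass at $s_j$. Hence

$$Q(t)=\{\bar q(t)+m\,n_j(t)\mid m\in I(t)\},$$

where $I(t)$ is the set of $m\ge-\bar m_j$ such that $\bar q+mn_j$ satisfies (1.3) a.e. on $(t,s_j)$. This is a closed interval, nondecreasing in $t$. Denote its endpoints by $-m_-(t)$ and $m_+(t)$. By (4.5), $0<m_-\le\bar m_j$ and $0<m_+\le\infty$. On $(\theta_j,s_j)$ define

$$\hat h(t)=\begin{cases}\dfrac{m_+\,h(t,\bar q-m_-n_j)+m_-\,h(t,\bar q+m_+n_j)}{m_-+m_+},&m_+<\infty,\\[2mm]h(t,\bar q-m_-n_j)+m_-\,h(t,n_j),&m_+=\infty.\end{cases}\tag{5.1}$$

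Outside $J$ put $\hat h(t)=h(t,\bar q(t))$.

**Theorem 5.1.** *Assume* (H1)–(H3) *and* (T1)–(T3). *Then $\Pi=\int_0^T\hat h\,dt$ and*

$$R_\varepsilon=\bar V+\varepsilon\int_0^T\hat h(t)\,dt+o(\varepsilon).$$

No convexity, second-order condition or restriction on the strategies is required here.

**Proof.** A branching costate lies in $Q(t)$ and has mean $\bar q(t)$. Since $h(t,\cdot)$ is sublinear, $\mathbb Eh(t,q(t))\le\hat h(t)$ almost everywhere. Thus $\Pi\le\int\hat h$. By Theorem 3.1(i), it suffices to prove $R_\varepsilon\ge\bar V+\varepsilon\int\hat h-o(\varepsilon)$.

*1st step: if $\rho$ is regular, $V(\rho,\cdot)$ is strictly differentiable at $\bar x(\rho)$ with gradient $\bar q(\rho)$.* Let $z_k\to\bar x(\rho)$. Lemma 4.1, applied to the control $\bar u$ from $z_k$, gives $\limsup V(\rho,z_k)\le\bar V$. Controls whose cost from $z_k$ is within $o(1)$ of optimal therefore converge to $\bar u$, as we see by extending them by $\bar u$ on $[0,\rho)$ and using (H3).

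Let $z_k'=z_k+\lambda_k\zeta_k$, with $\lambda_k\to0^+$ and $\zeta_k\to\zeta$. Start from $z_k'$ with a control that is $\lambda_k^2$-optimal for $z_k$. By (2.4) and Lemma 4.1 with $b=\langle\varphi,\Phi(\cdot,\rho)\zeta\rangle$,

$$V(\rho,z_k')\le V(\rho,z_k)+\lambda_k\langle\bar q(\rho),\zeta\rangle+o(\lambda_k).$$

Exchanging $z_k$ and $z_k'$ proves the claim.

*2nd step: the disturbance.* Fix $\delta\in(0,1)$. For each $j$ choose $\tau_j\in(\theta_j,s_j)$ and a partition $\tau_j=r_0<\dots<r_L=s_j$. Let $m(t)$ be a martingale with mean zero, constant on each $[r_i,r_{i+1})$, and taking there the two values

$$-(1-\delta)m_-(r_i),\qquad(1-\delta)\min\{m_+(r_i),1/\delta\}.$$

It exists because the intervals with these endpoints are nested. Take the martingales for different $j$ independent.

Put $q=\bar q+mn_j$ on $[\tau_j,s_j)$ and $q=\bar q$ elsewhere. On $[\tau_j,\rho_j]$, $q$ satisfies (4.5) with constant $\delta k$. Moreover $\bar m_j+m\ge\delta\bar m_j$.

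The monotone functions $m_\pm$ are continuous almost everywhere, and $\mathbb E|m|\le2\bar m_j$. By dominated convergence, $\mathbb E\int h(t,q)dt\to\int\hat h\,dt$ as $\delta$, the meshes and $\tau_j-\theta_j$ tend to zero. We may therefore keep these parameters fixed and prove the lower bound with $\mathbb E\int h(t,q)dt$.

Choose an adapted $w$ as in (3.2), and let $(x,u)$ be the response of almost optimal strategies. In each of the finitely many scenarios, $u\to\bar u$ in $L^1$. We claim that for each $j$,

$$\mathbb E\big[V(\rho_j,x(\rho_j))-V(\rho_{j-1},x(\rho_{j-1}))\big]\ge\varepsilon\,\mathbb E\int_{\rho_{j-1}}^{\rho_j}h(t,q)\,dt-o(\varepsilon).\tag{5.2}$$

Adding these inequalities, and (4.2) on $[\rho_N,T]$, proves the theorem.

To prove (5.2), drop the index $j$, write $\rho'=\rho_{j-1}$, and condition on the earlier martingales. Then $x$ is not random on $[\rho',\tau]$.

*3rd step: the interval $[\rho',\tau]$.* Let $x^*$ equal $x$ on $[\rho',\tau]$. Continue it without disturbance, using $\bar u$ on $[\tau,\rho]$ and an $\varepsilon^2$-optimal feasible control on $[\rho,T]$. Put

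$$G=\max_{\tau\le t\le\rho}g(t,x^*(t)),$$

and let the maximum be attained at $s^*$. Then $G\to0$ and $s^*\to s$.

Let $\chi$ be a continuous function with values in $[0,1]$, supported in $(\tau,\rho)$ and equal to $1$ near $s$. For small $\varepsilon$ we have $g(t,x^*(t))\le G\chi(t)$ on $[\rho',T]$. Remove the disturbance on $[\rho',\tau]$ as in the derivation of (4.2), and apply Lemma 4.1 with $\lambda=\varepsilon+|G|$. It is enough to do so along subsequences on which $\varepsilon/\lambda$ and $G/\lambda$ converge. We obtain

$$V(\rho,x^*(\rho))+\bar mG\ge V(\rho',x(\rho'))+\varepsilon\int_{\rho'}^\tau h(t,\bar q)\,dt-o(\varepsilon+|G|).\tag{5.3}$$

*4th step: the interval $[\tau,\rho]$.* Put

$$D=\int_\tau^\rho|u-\bar u|\,dt,\qquad v=\Delta f(t,u)+\varepsilon\bar d(t,w),\qquad\Gamma=-g(s^*,x(s^*))\ge0.$$

By (2.4) and the 1st step,

$$V(\rho,x(\rho))-V(\rho,x^*(\rho))=\int_\tau^\rho\langle\Phi(\rho,t)^*\bar q(\rho),v\rangle dt+o(\varepsilon+D),\tag{5.4}$$

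$$0=\Gamma+G+\int_\tau^{s^*}\langle n,v\rangle dt+o(\varepsilon+D).\tag{5.5}$$

Let $m_*$ be the final value of the martingale, and set $m(t)=m_*$ for $t\ge s$. Multiply (5.5) by $\bar m+m_*$, add (5.4), and take expectations. The numbers $G$ and $s^*$ are not random and $v$ is adapted, so

$$\mathbb EV(\rho,x(\rho))\ge V(\rho,x^*(\rho))+\bar mG+\delta\bar m\,\mathbb E\Gamma+\mathbb E\int_\tau^\rho\langle\tilde q,v\rangle dt-o(\varepsilon+\mathbb ED),\tag{5.6}$$

where $\tilde q(t)=\Phi(\rho,t)^*\bar q(\rho)+1_{\{t<s^*\}}(\bar m+m(t))n(t)$.

We have $\tilde q=q$ a.e. except between $s$ and $s^*$, where $\tilde q$ is within $o(1)$ of $q(s-)$ or of $q(s+)$. By (T3),

$$|\Delta f(t,u)-\Delta f(s,u)|\le o(1)\,|u-\bar u(s)|\quad\text{as }t\to s.$$

Hence, for small $\varepsilon$, $\tilde q$ satisfies (4.5) on $[\tau,\rho]$ with constant $\delta k/2$. Therefore

$$\mathbb E\int_\tau^\rho\langle\tilde q,v\rangle dt\ge\frac{\delta k}2\,\mathbb ED+\varepsilon\,\mathbb E\int_\tau^\rho h(t,q)\,dt-o(\varepsilon).\tag{5.7}$$

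Finally, (5.5) gives $|G|\le\mathbb E\Gamma+C(\varepsilon+\mathbb ED)$. When (5.3), (5.6) and (5.7) are combined, the positive multiples of $\mathbb E\Gamma$ and $\mathbb ED$ absorb all errors except $o(\varepsilon)$. This proves (5.2). □

**Example 5.2.** A point mass approaches a wall in an unknown current:

$$x_1'=x_2+\varepsilon w,\qquad x_2'=u,\qquad|u|\le1,\qquad|w|\le1,\qquad x_1\le0.$$

Take $T=4$, $x_0=(-7/2,1)$ and $\psi=-2x_1+4x_2$. Let $\bar u=1$ on $[0,1)$ and $\bar u=-1$ on $[1,4]$. Then $\bar x_1=-(t-3)^2/2$ on $[1,4]$, and $S=\{3\}$.

We have $p_0=(-2,2t-4)$ and $n_1=(1,3-t)$. The switch at $t=1$ forces normality and shows that the only multiplier is the unit mass at $3$. Its costate is

$$\bar q(t)=(-1,t-1)\ \text{ for }t\le3,\qquad\bar q(t)=(-2,2t-4)\ \text{ for }t>3.$$

Every undisturbed process from $x_0$ satisfies

$$\psi(x(4))+x_1(3)=\psi(\bar x(4))+\int_0^4|\bar q_2|\,|u-\bar u|\,dt.$$

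This proves optimality and (H3). Conditions (T1)–(T3) hold with $\theta_1=1$, $s_1=3$ and $\rho_1=7/2$. On $(1,3)$,

$$m_-(t)=\min\Big\{1,\frac{t-1}{3-t}\Big\},\qquad m_+(t)=\infty,\qquad\hat h(t)=1+2m_-(t),$$

and $\int_1^3m_-dt=2\log2$. The classical price (1.5) predicts $\bar V+5\varepsilon+o(\varepsilon)$, whereas Theorem 5.1 and Proposition 4.5 give

$$R_\varepsilon=\bar V+(5+4\log2)\,\varepsilon+o(\varepsilon),\qquad R_\varepsilon^{\rm ol}=\bar V+11\,\varepsilon+o(\varepsilon).$$

The classical price thus fails although the optimal control and the costate are unique and $V(0,\cdot)$ is strictly differentiable at $x_0$.
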